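# Replica Symmetry Breaking without Magnetization in the Plaquette Cluster Variational Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Replica Cluster Variational Method provides Replica-Symmetry-Breaking (RSB) equations for the plaquette approximation to the Edwards-Anderson model. Their paramagnetic solution has been tested against the appearance of local magnetizations, and on the cubic lattice this test found no transition. We ask whether replica symmetry can be broken while all magnetizations remain zero. We treat the disorder-averaged equations, for any symmetric coupling distribution without an atom at zero.

We prove that a paramagnetic solution is the mean of a one-step RSB solution with Parisi parameter zero exactly when a de Almeida-Thouless eigenvalue exceeds one. On the triangular, square and hexagonal lattices this never happens at positive temperature. On the hypercubic lattice of any dimension $D\ge3$ it happens for every paramagnetic solution below some positive temperature.

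For $D\ge3$ and couplings with an exponential moment, such as $\pm J$, RSB solutions emerge continuously from the high-temperature branch. Under the same assumptions, every sufficiently small positive Parisi parameter admits an RSB solution at some positive temperature. For Gaussian couplings on the cubic lattice, RSB solutions with Parisi parameter zero exist at all low temperatures.

## I. Introduction

The Bethe approximation for spin glasses can be improved in two directions. The Cluster Variational Method (CVM) takes short loops into account [1, 2], and the RSB cavity method allows for many states [3]. Rizzo, Lage-Castellanos, Mulet and Ricci-Tersenghi [4] combined the two by applying the CVM to the replicated system. They derived Generalized Survey Propagation equations for any number of RSB steps. They then solved the simplest case, the Replica-Symmetric (RS) paramagnet of the Edwards-Anderson model in the plaquette approximation.

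To find a transition they linearized in the single-site fields. This worked in four and five dimensions. On the cubic lattice it gave no transition, although the paramagnetic solution has negative specific heat at low temperature. Later work showed that the same test does give a transition on the square lattice, where none is expected [5, 6].

There is a direction that this test does not probe. In the Bethe approximation the paramagnetic messages vanish, so nothing can happen until magnetizations appear. In the plaquette approximation they are random effective couplings, which might depend on the state even when every magnetization is zero. We ask whether the equations of [4] have solutions of this kind. To our knowledge the question has not been considered, and no RSB solution of these equations has been proved to exist.

The main idea is to count constraints. Call a link soft if its total effective coupling is small. At low temperature a typical plaquette imposes one linear constraint on the fluctuations of its soft links. A square has at most four soft links, while a link belongs to $2D-2$ squares. We show that a stable solution cannot have more constraints than soft links, and that for $D\ge3$ the constraints are in excess at low temperature. Dimension three is the borderline case of this count.

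In section II we write down the equations and define the eigenvalue $\lambda$. In section III we show that $\lambda>1$ is necessary and sufficient for a non-trivial solution with Parisi parameter zero. Section IV treats the planar lattices. Section V contains the main results, on dimension three and higher. In section VI we interpret the instability in an actual spin glass on a tree of plaquettes and discuss earlier work. Two more formal arguments are postponed to the appendices.

## II. The equations at zero magnetization

### A. Message passing equations

We consider the model in zero field with independent couplings distributed as $J$. **Throughout, $J$ is symmetric and $\Pr(J=0)=0$.**

Each plaquette has $k\ge3$ links and each link lies in $b+1$ plaquettes. The triangular, square and hexagonal lattices have $b=1$ and $k=3,4,6$. The hypercubic lattice has $k=4$ and $b=2D-3$. We put $N=b(k-1)$ and absorb $\beta$ in the messages. All spaces of laws carry the weak topology.

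When the single-site fields vanish, the link-to-site equations hold identically. The RS equations of [4] then reduce to

$$U\overset{d}{=}\operatorname{arctanh}\prod_{j=1}^{k-1}\tanh X_j,\qquad X_j=\beta J_j+\sum_{i=1}^{b}U_{ji}.\tag{1}$$

Here the $U_{ji}$ have a common law $\mu$, and all the $U_{ji}$ and $J_j$ are independent. Write $\mathcal T_\beta\mu$ for the law of the right-hand side. An *RS solution* is a pair $(\beta,\mu)$, with $0\le\beta<\infty$ and $\mu$ a symmetric probability law on $\mathbb R$, such that $\mathcal T_\beta\mu=\mu$. The map in (1) satisfies

$$\min_j|X_j|-\tfrac12\ln(k-1)\le|U|\le\min_j|X_j|,\tag{2}$$

where the lower bound follows from $e^{-2|U|}\le\sum_je^{-2|X_j|}$.

At the one-step level a message is a *survey*, that is, a probability law $P$ on $\mathbb R$. The unknown is the law $\mathsf Q$ of a random survey. Draw independent surveys $P_{ji}$ from $\mathsf Q$ and independent couplings $J_j$. The new survey is the image under the map in (1) of the probability measure proportional to

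$$\prod_{j}\left(\frac{\cosh X_j}{\prod_i\cosh u_{ji}}\right)^{x}\prod_{j,i}P_{ji}(du_{ji}),\tag{3}$$

where $x\in[0,1]$ is the Parisi parameter. Call its law $\mathcal S_{\beta,x}\mathsf Q$.

A *1RSB solution* is a fixed point of $\mathcal S_{\beta,x}$. This is the averaged equation of appendices A and B of [4], with one step, $n\to0$ and zero single-site fields. No deconvolution is needed in this sector, and all messages are true probability laws.

The *mean* and the *width* of $\mathsf Q$ are

$$\bar{\mathsf Q}=\mathbb E\,P,\qquad \Delta(\mathsf Q)=\mathbb E\operatorname{Var}_P(\tanh u).$$

The width is the difference between the link overlaps of replicas in the same block and in different blocks. We call a solution *non-trivial* if $\Delta>0$. For $x=0$ the mean evolves under $\mathcal T_\beta$, and we write $\mathcal S_\beta$ for $\mathcal S_{\beta,0}$.

We will use three elementary facts:

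- $\mathcal S_{\beta,x}\mathsf Q$ is jointly continuous, because for given couplings the weight in (3) is positive, bounded and continuous.
- A family of laws $\mathsf Q$ is relatively compact if their means are tight.
- The variance of a function under a product measure is concave in each factor of the measure.

### B. The replicon eigenvalue

Fix an RS solution. As a function of one input, the map in (1) is

$$F(u)=\operatorname{arctanh}\big(\vartheta\tanh(u+Y)\big),\qquad \vartheta=\prod_{j\ge2}\tanh X_j,\quad Y=\beta J_1+\sum_{i\ge2}U_{1i}.$$

On bounded functions, with the supremum norm, define

$$\mathcal L\phi(u)=N\,\mathbb E\big[F'(u)^2\phi(F(u))\big],\qquad \lambda=\lim_n\|\mathcal L^n1\|^{1/n}.$$

The operator $\mathcal L$ propagates the variances of narrow surveys, so $\lambda$ is the de Almeida-Thouless eigenvalue [7–9] of the link variables. We call the solution *stable* if $\lambda\le1$ and *unstable* otherwise. Since

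$$F'(u)=\frac{\vartheta}{1+(1-\vartheta^2)\sinh^2(u+Y)},\tag{4}$$

we have $|F'|\le|\vartheta|<1$ and $\lambda\le N\,\mathbb E\vartheta^2$.

Let $F_n$ be the composition of $n$ independent copies of $F$. Each copy is the action of a positive $2\times2$ transfer matrix. Hence $F_n$ has the same form as $F$, up to an additive constant. The logarithmic derivative of (4) is at most $2$ in absolute value, so

$$|F_n'(u)|\le e^{2|u-v|}\,|F_n'(v)|.\tag{5}$$

Choose $R$ with $N\Pr(|\vartheta|\ge\tanh R)\le1/2$. Call a step *tame* if $|\vartheta|<\tanh R$. A tame step maps $\mathbb R$ into $I=[-R,R]$. Put $B_0=1$ and

$$B_m=N^m\,\mathbb E\big[F_m'(0)^2;\ \text{the last step is tame}\big].$$

**Lemma 1.**

*(a) If $\lambda\le1$, then $\sup_n\|\mathcal L^n1\|<\infty$.*

*(b) If $\lambda>1$, then $B_m$ is unbounded.*

*(c) If $B_m$ decays exponentially, then $\lambda<1$.*

*(d) The unstable solutions form an open subset of the RS solutions.*

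*Proof.* By (5), $\mathcal L^m1_I\ge e^{-4R}B_m1_I$. Iterating, we get for any value of $R$

$$B_m\le e^{4R}\lambda^m.\tag{6}$$

For a converse, suppose that the first and last tame steps of $F_n$ are $i$ and $i+m$. The input of step $i+1$ lies in $I$. Bound the steps $i+1,\dots,i+m$ together by (5), and the derivatives of the other steps by one. There are $n-m$ choices of $i$, and $n-m-1$ specified steps are not tame. Including the event that no step is tame, we obtain

$$\|\mathcal L^n1\|\le2^{-n}+Ne^{4R}\sum_{m=0}^{n-1}(n-m)\,2^{-(n-m-1)}B_m.$$

Together with (6) this gives (a), (b) and (c).

At an unstable solution $B_m>e^{4R}$ for some $m$. Since $B_m$ is lower semicontinuous in $(\beta,\mu)$, this inequality persists nearby, and (6) gives (d). ∎

## III. The existence of non-trivial surveys

A linear instability need not produce a new solution, and linear stability need not exclude one far away. For $x=0$, however, the linear criterion is exact.

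**Theorem 1.** *Let $(\beta,\mu)$ be an RS solution. The map $\mathcal S_\beta$ has a non-trivial fixed point with mean $\mu$ if and only if $\lambda>1$.*

To construct solutions we blur the surveys slightly. Let $\mathcal B_\gamma\mathsf Q$ be the law obtained by replacing $P$, with probability $\gamma$, by $(P+P^*)/2$, where $P^*$ is an independent copy. This operation preserves the mean. The following lemma is proved in appendix A.

**Lemma 2.** *Every unstable solution has a neighbourhood and an $\varepsilon>0$ with the following property. Suppose that $\mathsf Q=\mathcal S_\beta\mathcal B_\gamma\mathsf Q$ and that $(\beta,\bar{\mathsf Q})$ lies in the neighbourhood. If $\gamma>0$ or $\Delta(\mathsf Q)>0$, then $\Delta(\mathsf Q)\ge\varepsilon$.*

*Proof of Theorem 1.* Let $\lambda>1$. The laws with mean $\mu$ form a compact convex set preserved by $\mathcal S_\beta\mathcal B_\gamma$. The Schauder-Tychonoff theorem gives a fixed point, whose width is at least $\varepsilon$ when $\gamma>0$. Any limit point as $\gamma\to0$ is a non-trivial solution.

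Now let $\lambda\le1$ and suppose that a non-trivial solution exists. Let $\hat P$ be the corresponding random survey of $X$, obtained by convolving $b$ surveys and shifting by $\beta J$. Put

$$v(h)=\mathbb E\operatorname{Var}_{\hat P}\tanh(X+h),$$

so that $0<v\le1$.

By (1), $X$ is a function of $N$ independent fields of the preceding generation. If all of these but one, $X'$, are fixed, then

$$\tanh\big(h+Y+\operatorname{arctanh}(\vartheta\tanh X')\big)=\text{const}+F'(h)\tanh\big(X'+F(h)\big).\tag{7}$$

Indeed, with $s=\tanh(h+Y)$ and $t=\tanh X'$, both sides have $t$-derivative $\vartheta(1-s^2)/(1+s\vartheta t)^2$.

The Efron-Stein inequality [10] bounds the variance under a product measure by the sum of the mean variances in each coordinate. Equality holds only for sums of functions of one coordinate. We apply it for given surveys and couplings and then average. By (7) the result is

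$$\mathcal Lv=v+d,\qquad d\ge0,\tag{8}$$

and $d$ is continuous by bounded convergence.

In fact $d>0$ everywhere. With positive probability the $k-1$ surveys entering one plaquette are all non-degenerate. Put $t_j=\tanh X_j$, and choose points of the supports with $\tau=t_3\cdots t_{k-1}\ne0$. Our function is $(s+w)/(1+sw)$ with $w=t_1t_2\tau$. Its mixed derivative in $t_1,t_2$ is

$$\frac{\tau(1-s^2)(1-sw)}{(1+sw)^3},$$

which never vanishes. The function is therefore not additive on the product of the supports.

Iterating (8) gives $\mathcal L^nv=v+\sum_{j<n}\mathcal L^jd$. By Lemma 1(a), $C=\sup_n\|\mathcal L^n1\|$ is finite, and hence $\mathcal L^nd(0)\to0$. For every $R'$ there is a constant $C'$ with $v\le C'd+1_{\{|h|>R'\}}$. Therefore

$$v(0)\le\limsup_n\mathcal L^nv(0)\le C\,\|\mathcal L1_{\{|h|>R'\}}\|\le CN\Pr(|\vartheta|\ge\tanh R').$$

Letting $R'\to\infty$ gives $v(0)=0$, a contradiction. ∎

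## IV. The planar lattices

**Theorem 2.** *If $b=1$, every RS solution has $\lambda<1$. Consequently every 1RSB solution with $x=0$ and symmetric mean is trivial.*

*Proof.* Put $a_j=-\ln|\tanh X_j|$. Differentiating (1) gives

$$\sum_j\left|\frac{\partial U}{\partial X_j}\right|=\frac{\sum_j\sinh a_j}{\sinh\sum_ja_j}\le1,\tag{9}$$

and the bound extends by continuity to vanishing $X_j$.

Iterate (1) $m$ times, and let $\partial_w$ be the derivative of the output with respect to the input $w$. For $b=1$, (9) gives $\sum_w|\partial_w|\le1$. Using (5) and (4), we get for every $p\ge1$

$$B_m\,\mathbb Ee^{-4|U|}\le\mathbb E\sum_w\partial_w^2\le\mathbb E\max_w|\partial_w|\le\big(N\,\mathbb E|\vartheta|^p\big)^{m/p}.$$

For large $p$ we have $N\,\mathbb E|\vartheta|^p<1$. Lemma 1(c) and Theorem 1 complete the proof. ∎

## V. The phase transition in dimension three and higher

In this section $k=4$ and $b=2D-3\ge3$. Let $\Sigma$ be the set of stable RS solutions. We call the connected component $\Sigma_0$ of $(0,\delta_0)$ in $\Sigma$ the *high-temperature branch*. We state the results first.

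**Theorem 3.** *For $D\ge3$ the set $\Sigma$ is compact. In particular $\beta_*=\max_\Sigma\beta$ is finite, and every RS solution with $\beta>\beta_*$ is unstable.*

**Theorem 4.** *Let $D\ge3$ and $\mathbb Ee^{c|J|}<\infty$ for some $c>0$.*

*(i) Let $\mathcal O$ be a neighbourhood of $\Sigma_0$. For every sufficiently small $x\ge0$ there are $\beta>0$ and a non-trivial fixed point $\mathsf Q$ of $\mathcal S_{\beta,x}$ with $(\beta,\bar{\mathsf Q})\in\mathcal O$.*

*(ii) There are a point $(\beta_c,\mu_c)\in\Sigma_0$ with $\beta_c>0$ and non-trivial fixed points $\mathsf Q_n$ of $\mathcal S_{\beta_n}$ such that $\beta_n\to\beta_c$, $\bar{\mathsf Q}_n\to\mu_c$ and $\Delta(\mathsf Q_n)\to0$.*

**Theorem 5.** *Let $D=3$ and let $J$ be unimodal with finite variance, for instance Gaussian. Then an RS solution exists at every $\beta$. Hence a non-trivial 1RSB solution with $x=0$ exists at every $\beta>\beta_*$.*

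We prove Theorems 3 and 5 here. Theorem 4 is deduced from Theorem 3 in appendix B.

### A. Counting soft links

Consider the infinite bipartite tree of links and plaquettes with degrees $b+1$ and $4$. An RS solution defines random messages on this tree as follows. Feed independent $\mu$-distributed messages into a finite part and compute the interior messages by (1). Since $\mathcal T_\beta\mu=\mu$, these constructions are consistent. They give a family, invariant in law under the automorphisms of the tree, with

$$X_{e\to p}=\beta J_e+\sum_{q\ni e,\ q\ne p}U_{q\to e},\qquad H_e=X_{e\to p}+U_{p\to e}.$$

The total coupling $H_e$ does not depend on $p$. The four fields entering a plaquette are independent copies of $X$.

For distinct links $e,f$ of a plaquette $p$, define

$$r_{ef}=\left|\frac{\partial U_{p\to e}}{\partial X_{f\to p}}\right|,\qquad r_{ee}=0,\qquad c_e=\frac1{\cosh^2H_e}.$$

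The derivative of $\ln(\prod\cosh X+\prod\sinh X)$ in $X_{e\to p}$ is $\tanh H_e$. The equality of mixed derivatives therefore gives

$$c_er_{ef}=c_fr_{fe}.\tag{10}$$

Given a threshold $h$, let $A=\{e\in p:|H_e|\le h\}$ be the set of *soft* links of $p$. Let $\theta$ be the spectral radius of $(r_{ef})_{e,f\in A}$, with $\theta=0$ if $A$ is empty. By (9), $\theta\le1$. The value $\theta=1$ corresponds to one exact constraint on the soft links.

**Lemma 3.** *At a stable solution, $(b+1)\,\mathbb E\theta^2\le\mathbb E|A|$ for every $h$.*

*Proof.* Put $K_{ef}=r_{ef}r_{fe}$ and fix $0<\zeta<1$. Define

$$\chi_{p\to e}=\sum\zeta^nK_{e_0e_1}\cdots K_{e_{n-1}e_n}\,c_{e_n}.$$

The sum runs over the simple paths of the tree that leave $e=e_0$ through $p$ and visit links $e_1,\dots,e_n$, with $n\ge1$. By (10) each term equals $\zeta^nc_e\prod_i r_{e_{i-1}e_i}^2$. Thus $\mathbb E\chi_{p\to e}\le\sum_n\zeta^n\|\mathcal L^n1\|<\infty$.

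With $\psi_{e\to p}=c_e+\sum_{q\ne p}\chi_{q\to e}>0$, we have

$$\chi_{p\to e}=\zeta\sum_{f\in p}K_{ef}\psi_{f\to p}.$$

Put $\pi_{pe}=\chi_{p\to e}/(\psi_{e\to p}+\chi_{p\to e})$. The denominator is the same for all $p\ni e$, and $\sum_{p\ni e}\pi_{pe}\le1$. The event $|H_e|\le h$ is also the same for all $p\ni e$. Invariance therefore gives

$$(b+1)\,\mathbb E\sum_{e\in A}\pi_{pe}\le\mathbb E|A|.$$

It remains to prove $\sum_{e\in A}\pi_{pe}\ge\zeta\theta^2$, since we can then let $\zeta\to1$.

Assume $\theta>0$ and write $\psi_e$ for $\psi_{e\to p}$. By (10) the symmetric matrix $\rho=(\sqrt{K_{ef}})_{e,f\in A}$ is similar to $(r_{ef})_{e,f\in A}$. Hence $1-\rho/\theta$ is positive semidefinite and singular, with unit diagonal. It is the Gram matrix of unit vectors $v_e$ spanning a space of dimension at most $|A|-1$.

On this space $G=\sum_e\psi_ev_ev_e^T$ is invertible, and

$$v_e^TGv_e=\psi_e+\eta_e,\qquad \eta_e=\theta^{-2}\sum_{f\in A}K_{ef}\psi_f.$$

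By the Cauchy-Schwarz inequality,

$$\sum_{e\in A}\frac{\psi_e}{\psi_e+\eta_e}\le\sum_{e\in A}\psi_e\,v_e^TG^{-1}v_e=\operatorname{Tr}(G^{-1}G)\le|A|-1.$$

Thus $\sum_e\eta_e/(\psi_e+\eta_e)\ge1$. Finally $\chi_{p\to e}\ge\zeta\theta^2\eta_e$ and $\zeta\theta^2\le1$, so $\pi_{pe}\ge\zeta\theta^2\eta_e/(\psi_e+\eta_e)$. ∎

### B. Strong fields

*Proof of Theorem 3.* By Lemma 1(d), $\Sigma$ is closed. Suppose it is not compact. Then it contains a sequence along which either $\beta\to\infty$, or $\beta$ is bounded and no subsequence of the laws $\mu$ is tight.

Passing to a subsequence, we may assume that the law of $|X|$ converges on $[0,\infty]$. Let $y$ be the mass of the limit at infinity, and put $z=1-y$. By (2), the corresponding mass for $|U|$ is $y^3$. We will contradict Lemma 3 by choosing $h$ so that

$$\Gamma=(b+1)\theta^2-|A|$$

has positive mean.

*Step 1: $by^2\ge1$.* If $\beta$ is bounded, then $y>0$. In this case $X$ can be large only if one of its $b$ messages is large, so $y\le by^3$.

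If $\beta\to\infty$, then $|\beta J|\to\infty$ in probability. For $X$ to remain bounded, one message must be large, and the sign of $J$ must be opposite to that of the sum of the messages. Hence $z\le by^3/2$. If $by^2<1$, this gives $z\le y/2$. Then $y\ge2/3$ and $by^2\ge4/3$, a contradiction.

*Step 2: a lower bound on $\theta$.* Number the links other than $e$ by $1,2,3$, in any order, and put $t_j=|\tanh X_j|$. Then

$$\sum_fr_{ef}=\frac{(1-t_1^2)t_2t_3+(1-t_2^2)t_1t_3+(1-t_3^2)t_1t_2}{(1-t_1^2)+(1-t_2^2)t_1^2+(1-t_3^2)t_1^2t_2^2}\ge t_2t_3,$$

by comparison term by term. By (10) we also have $r_{ef}\le c_f/c_e\le4e^{-2(|H_f|-|H_e|)}$.

Given $L$, call a plaquette *regular* if both of the following hold:

- none of its links has $|H_e|$ in the window $(h,h+L]$;
- for each soft link, at least two other links have $|X|\ge L$.

In a regular plaquette every row sum of $(r_{ef})_{e,f\in A}$ is at least $\tanh^2L-12e^{-2L}$. The same bound holds for $\theta$ when $A$ is not empty.

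Fix $\varepsilon>0$ and recall that $|A|\le4\le b+1$. For $L$ large enough, every regular plaquette satisfies

$$\Gamma\ge-\varepsilon,\qquad\text{and}\qquad\Gamma\ge b-1-\varepsilon\ \text{ if }|A|=2.\tag{11}$$

Fix also an integer $M\ge1/\varepsilon$. Among $M$ disjoint windows, one contains $|H_e|$ with probability at most $\varepsilon$. Below we choose such a window for each member of the sequence. The constants in $O(\varepsilon)$ depend only on $b$.

*Step 3: the case $z>0$.* Increase $L$ so that the limit law gives mass less than $\varepsilon$ to $[L,\infty)$. Choose $h$ among $2L,3L,\dots,(M+1)L$. Call a link *weak* if $|X|\le L$ and *strong* if $|X|>(M+2)L$.

Far along the sequence these events have probabilities $z+O(\varepsilon)$ and $y+O(\varepsilon)$. Outside an event of probability $O(\varepsilon)$, every link of the plaquette is weak or strong, and none lies in the window.

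If at most one link is weak, the plaquette is then regular. If at least two are weak, (2) gives $|H_e|\le2L$ on weak links and $|H_e|>(M+1)L$ on strong links. So $A$ is exactly the set of weak links. With two weak links the plaquette is regular, and with three or four we use $\Gamma\ge-|A|$. By (11),

$$\mathbb E\Gamma\ge6(b-1)z^2y^2-12z^3y-4z^4-O(\varepsilon).$$

Step 1 gives $(b-1)y^2\ge1-y^2=z(1+y)$. Therefore

$$\mathbb E\Gamma\ge z^3\big[6(1+y)-12y-4z\big]-O(\varepsilon)=2z^4-O(\varepsilon),$$

which is positive for small $\varepsilon$.

*Step 4: the case $z=0$.* Let $\xi$ be a median of $|X|$, so that $\xi\to\infty$. By (2) and symmetry, $\Pr(U\ge\xi-1)\ge1/16$. The field $X$ is the sum of three messages and an independent symmetric variable. Hence $\Pr(|X|\ge3\xi-3)\ge16^{-3}$.

With probability at least $p_0=16^{-6}/8$, the four fields entering a plaquette therefore satisfy

$$|X_1|,|X_2|\le\xi,\qquad|X_3|,|X_4|\ge3\xi-3,\qquad X_1X_2X_3X_4\le0.$$

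On this event $X_{e\to p}U_{p\to e}\le0$ for each link. By (2), $|H_1|,|H_2|\le\xi$ and $|H_3|,|H_4|\ge2\xi-3$.

Choose $h$ among $\xi,\xi+L,\dots,\xi+(M-1)L$. Far along the sequence, the above event implies $|A|=2$. Since $z=0$, the plaquette is regular with probability $1-O(\varepsilon)$. By (11), $\mathbb E\Gamma\ge(b-1)p_0-O(\varepsilon)$, which is again positive for small $\varepsilon$. ∎

### C. Unimodal couplings on the cubic lattice

*Proof of Theorem 5.* The symmetric unimodal laws are the mixtures of uniform laws on centred intervals. They form a closed convex class that is stable under convolution [11, Ch. 1].

We check that the class is also stable under $(X_1,X_2)\mapsto W=\operatorname{arctanh}(\tanh X_1\tanh X_2)$. It suffices to take $X_1,X_2$ independent and uniform. Then $-\ln|\tanh X_j|$ has density proportional to $1/\sinh a$ on a half-line $a>a_j>0$.

Put $s=-\ln\tanh w$. The density of $|W|$ at $w$ vanishes for $s\le a_1+a_2$. For larger $s$ it is proportional to

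$$\sinh s\int_{a_1}^{s-a_2}\frac{da}{\sinh a\,\sinh(s-a)}=\ln\frac{\sinh(s-a_1)\sinh(s-a_2)}{\sinh a_1\sinh a_2}.$$

This increases with $s$ and so decreases with $w$. Hence $\mathcal T_\beta$ preserves the class.

If $X$ belongs to the class, the quantile function $q$ of $|X|$ is convex and vanishes at zero. Thus $q(t)/t$ is nondecreasing. Chebyshev's inequality for oppositely monotone functions, with the probability measure $3t^2dt$, gives

$$\mathbb E\min_{j\le3}X_j^2=\int_0^13(1-t)^2q^2\,dt\le\int_0^13t^2(1-t)^2dt\int_0^13q^2\,dt=\frac3{10}\,\mathbb EX^2.$$

For $b=3$ we have $\mathbb EX^2=\beta^2\mathbb EJ^2+3\,\mathbb EU^2$. By (2), $\mathcal T_\beta$ therefore preserves the compact convex set of symmetric unimodal laws with variance at most $3\beta^2\mathbb EJ^2$. It has a fixed point by the Schauder-Tychonoff theorem. The last assertion follows from Theorems 3 and 1. ∎

## VI. Physical interpretation of the instability

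The instability can be observed in an ordinary Ising spin glass. Start from one link and attach a square to it. Attach $b$ squares to each of the three new links, and continue for $n$ generations, with free boundary conditions.

Summing over the spins gives exactly the recursion (1), with zero messages at the boundary. The correlation across the first link is $\tanh(\beta J+U^{(n)})$, where $U^{(n)}$ is the resulting message. At low temperature it shows chaotic size dependence, in the sense of Newman and Stein [12].

**Corollary.** *Let $b=2D-3\ge3$ and $\beta>\beta_*$. The correlation across the first link does not converge in probability as $n\to\infty$.*

*Proof.* Otherwise $U^{(n)}$ converges in probability to some $U\in[-\infty,\infty]$, and almost surely along a subsequence. Changing finitely many couplings changes $U^{(n)}$ by an amount bounded in $n$. So $U=+\infty$ and $U=-\infty$ are tail events. By symmetry they are equally likely, and hence both are null.

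The same limit exists at every plaquette. These limits satisfy (1), so their law $\mu$ gives an RS solution. Since $U$ is a function of the couplings, the mean conditional variance of $\tanh U$ given the couplings of the first $n$ generations tends to zero.

This quantity is the width obtained by applying $\mathcal S_\beta^n$ to the constant survey $P=\mu$. By concavity it bounds the width of every fixed point with mean $\mu$. Theorem 1 then gives $\lambda\le1$, contradicting Theorem 3. ∎

We can now compare with earlier work. Lage-Castellanos et al. [13] observed that the paramagnetic equations are Belief Propagation for the link variables, with one parity check per plaquette and the couplings acting as random fields. In that language our transition is a de Almeida-Thouless transition in a random field. They also ran the iteration on single samples, where short loops of plaquettes make convergence a different problem.

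One-step equations on region graphs were derived by other routes in [14, 15]. Without the term $\beta J$, equation (1) is a recursion of Migdal-Kadanoff type; see [16] for recent rigorous work on such recursions.

In probability theory, the absence of non-trivial solutions with $x=0$ is known as endogeny [17, 18]. Warren [19] gave a spectral criterion for it when the messages take finitely many values, with extra conditions in the critical case. Theorem 1 is an analogue for unbounded real messages, and it uses the same orthogonal decomposition of the variance. Here (5) and (7) show that infinitesimal perturbations already decide the question, including at $\lambda=1$. Lemma 3 is in the spirit of Maxwell's counting of constraints.

## VII. Discussion

Within the zero-magnetization sector, the plaquette approximation distinguishes two dimensions from three. On the three planar lattices the paramagnet is stable at every positive temperature. On the cubic lattice, with bimodal or Gaussian couplings, RSB solutions emerge continuously from the high-temperature branch. The Jacobian of [4] does not contain this mode, because all of its variables are moments of single-site fields. For the same reason, Theorem 2 is compatible with the magnetized instability of the square lattice found in [5, 6].

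Several questions remain open:

- We have not computed $\beta_c$ or proved that it is unique. For $D\ge4$ we have not compared it with the transition found in [4].
- For bimodal couplings on the cubic lattice we have not proved that an RS solution exists at every low temperature, although one is found numerically in [4]. Theorems 3 and 4 and the Corollary do not need this.
- Our solutions with $x>0$ require small $x$, and their temperature may depend on $x$. In two dimensions we have excluded non-trivial solutions only for $x=0$.

Finally, the theorems concern the plaquette equations and the tree of plaquettes, not the Edwards-Anderson model on $\mathbb Z^3$ itself. Whether RSB repairs the negative specific heat of the approximation is a quantitative question. Since (3) involves only positive measures and no deconvolution, it can be studied by ordinary population dynamics.

## Appendix A: The growth of narrow surveys

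We prove Lemma 2. Let $(\beta,\mu)$ be unstable. By Lemma 1(b), choose $m$ with $e^{-4(R+2)}B_m>2$.

Let $g$ be a $C^1$ function with $0\le g'\le1$, equal to the identity on $[-R,R]$ and constant on each side of $[-R-1,R+1]$. Put $V(\mathsf Q)=\mathbb E\operatorname{Var}_Pg$.

If the lemma fails, there are fixed points $\mathsf Q_n=\mathcal S_{\beta_n}\mathcal B_{\gamma_n}\mathsf Q_n$ with

$$(\beta_n,\bar{\mathsf Q}_n)\to(\beta,\mu),\qquad\Delta(\mathsf Q_n)\to0,\qquad\gamma_n+\Delta(\mathsf Q_n)>0.$$

We show that, for large $n$,

$$0<2V(\mathsf Q_n)\le V(\mathcal S_{\beta_n}^m\mathsf Q_n)\le V(\mathsf Q_n),$$

which is impossible.

*The first inequality.* Since $B_m>0$, the event $0<|\vartheta|<\tanh R$ has positive probability and $\mu$ is not a point mass. Both properties persist for large $n$. A survey drawn from $\mathcal B_{\gamma_n}\mathsf Q_n$ is then non-degenerate with positive probability. On the above event $g\circ F$ is strictly monotone, so $V(\mathsf Q_n)>0$.

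*The last inequality.* By concavity, blurring the input surveys can only increase the mean variance of the output. Hence, for every $j\ge0$,

$$V(\mathcal S_{\beta_n}^j\mathsf Q_n)=V(\mathcal S_{\beta_n}^{j+1}\mathcal B_{\gamma_n}\mathsf Q_n)\ge V(\mathcal S_{\beta_n}^{j+1}\mathsf Q_n).$$

*The middle inequality.* The laws $\mathsf Q_n$ converge to the law of $\delta_U$ with $U\sim\mu$. By Skorokhod's theorem we can realize the $N^m$ independent input surveys so that $P_w^n\to\delta_{U_w}$ almost surely.

Let $\Phi_n$ be the output of $m$ iterations of (1) at $\beta_n$. Let $f_w^n(u)$ be the average of $g\circ\Phi_n$ over all inputs except $w$, which is set to $u$. Let $\omega_w^n$ be the largest constant such that

$$|f_w^n(u)-f_w^n(v)|\ge\omega_w^n|g(u)-g(v)|\quad\text{for all }u,v.$$

Centred functions of different inputs are orthogonal. So, for given surveys and couplings,

$$\operatorname{Var}(g\circ\Phi_n)\ge\sum_w\operatorname{Var}_{P_w^n}f_w^n\ge\sum_w(\omega_w^n)^2\operatorname{Var}_{P_w^n}g.$$

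Since $\omega_w^n$ is independent of $P_w^n$, it suffices to show that $\liminf_n\sum_w\mathbb E(\omega_w^n)^2>2$.

Almost surely $f_w^n\to g\circ F_w$, where $F_w$ is a copy of $F_m$. The convergence is uniform on $\mathbb R$, because $g\circ\Phi_n$ is bounded and extends continuously to $u=\pm\infty$. The derivatives, which are bounded by one, converge locally uniformly.

Suppose that the last step of $F_w$ is tame and that $F_w'(0)\ne0$, say $F_w'(0)>0$. Then $g\circ F_w=F_w$ is strictly increasing. Take any $0<\omega<e^{-2(R+2)}F_w'(0)$. By (5) and the convergence just noted, for large $n$:

- $(f_w^n)'\ge\omega$ on $[-R-2,R+2]$;
- $f_w^n(u)\ge f_w^n(R+1)$ for $u\ge R+1$;
- $f_w^n(u)\le f_w^n(-R-1)$ for $u\le-R-1$.

Projecting $u$ and $v$ onto $[-R-1,R+1]$ now shows that $\omega_w^n\ge\omega$. The decreasing case is identical. Fatou's lemma gives

$$\liminf_n\sum_w\mathbb E(\omega_w^n)^2\ge e^{-4(R+2)}B_m>2.\qquad∎$$

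## Appendix B: Solutions near the high-temperature branch

We prove Theorem 4. We modify the 1RSB map so that the Schauder-Tychonoff theorem applies, treating the temperature as an additional unknown. We then show that the modifications are inactive at the fixed point.

### 1. Preliminary choices

At $\beta=0$ the constant survey $P=\mu$ is a fixed point for every RS solution $\mu$. By Theorem 1, the only stable solution at $\beta=0$ is therefore $\delta_0$.

We may take $\mathcal O$ open. In a compact metric space, a component is the intersection of the open and closed sets containing it. So there is a set $\Sigma'$, open and closed in $\Sigma$, with $\Sigma_0\subset\Sigma'\subset\mathcal O$.

Put $\beta_1=\beta_*+2$. We use a parameter $s\in[-1,\beta_1]$, with inverse temperature $s^+=\max(s,0)$. The distance between two pairs $(s,\mu)$ is $|s-s'|$ plus the Prokhorov distance of the laws. Define the compact set

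$$\mathcal Z=\Sigma'\cup\big([-1,0]\times\{\delta_0\}\big).$$

By compactness there are $0<\delta<1$ and $R$ such that every pair within distance $\delta$ of $\mathcal Z$ has the following properties:

(a) it lies in $\mathcal O$ if $s\ge0$, and in $\Sigma'$ if it is a stable solution;

(b) $\int|\tanh u|\,d\mu<b^{-3/2}$ if $s\le0$;

(c) $\Pr(|X|>R)^2\le2^{-b-3}$, where $X$ is built from $s^+$ and $\mu$.

Choose $0<\alpha\le1$ with $e^{\alpha R}\le3/2$ and $\mathbb Ee^{\alpha\beta_1|J|}\le2$. For such a pair and any $\kappa\in[0,1]$, we claim that

$$\mu=\kappa\,\mathcal T_{s^+}\mu+(1-\kappa)\delta_0\quad\Longrightarrow\quad\int e^{\alpha|u|}d\mu\le2.\tag{B1}$$

Indeed, let $a(t)=\int e^{t\min(|u|,M)}d\mu$ for $0\le t\le\alpha$. By (2), either $|U|\le R$, or $|X_2|,|X_3|>R$ and $|U|\le|X_1|$. Property (c) then gives

$$a(t)\le\tfrac32+2^{-b-2}a(t)^b.$$

This excludes $a(t)=2$. Since $a$ is continuous and $a(0)=1$, we get $a(\alpha)<2$. Letting $M\to\infty$ proves (B1).

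By (B1), the RS solutions at distance exactly $\delta$ from $\mathcal Z$ form a compact set. By (a) they are all unstable. Fix one $\varepsilon>0$ for which Lemma 2 holds at all of them.

### 2. A compact set of survey laws

Put $\ell_t(P)=\ln\int e^{t|u|}dP$ and $\ell=\ell_\alpha$. Let $0\le x\le\alpha$ and $\beta\le\beta_1$.

Under (3) the three fields $X_j$ are independent, with laws $\hat P_j$. The weight of link $j$ is at most $(2^be^{\beta|J_j|})^x$. It is at least $e^{-x\sum_i|u_{ji}|}$, so by Jensen's inequality its integral is at least $e^{-\sum_i\ell(P_{ji})}$. Therefore

$$\ell(\hat P_j)\le2\beta_1|J_j|+b+2\sum_i\ell(P_{ji}).$$

By (2), the new survey $P'$ satisfies

$$\ell(P')\le\min_j\ell(\hat P_j),\qquad\ell_{3\alpha}(P')\le\sum_j\ell(\hat P_j).$$

Blurring at most doubles $\mathbb E\ell$. Put $C=2\beta_1\mathbb E|J|+5b$. If $\mathsf Q$ has $\mathbb E\ell\le1$, it follows that $\mathcal S_{\beta,x}\mathcal B_\gamma\mathsf Q$ satisfies

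$$\mathbb E\,\ell^3\le C^3,\qquad\mathbb E\,\ell_{3\alpha}\le3C.\tag{B2}$$

The laws obeying (B2) form a compact convex set, since the functionals $\ell_t$ have compact sublevel sets. On this set $\mathbb E\ell$ is continuous, because $\ell$ is uniformly integrable and is continuous on the sublevel sets of $\ell_{3\alpha}$.

Let $\mathcal K$ be the compact convex set of laws that obey (B2), have $\mathbb E\ell\le1$, and are invariant under $u\to-u$.

### 3. The fixed point

Given $(s,\mathsf Q)\in[-1,\beta_1]\times\mathcal K$, put

$$\gamma=\Big(1-\frac{2\Delta(\mathsf Q)}{\varepsilon}\Big)^+,\qquad\tilde{\mathsf Q}=\mathcal S_{s^+,x}\mathcal B_\gamma\mathsf Q,\qquad\kappa=\min\Big\{1,\ 1+s,\ \frac1{\mathbb E_{\tilde{\mathsf Q}}\ell}\Big\}.$$

Let $\mathsf Q^0$ be the law of the constant survey $\delta_0$, and let $\Pi$ be the projection onto $[-1,\beta_1]$. Consider the map

$$s\mapsto\Pi\big(s+\delta-\operatorname{dist}((s,\bar{\mathsf Q}),\mathcal Z)\big),\qquad\mathsf Q\mapsto\kappa\tilde{\mathsf Q}+(1-\kappa)\mathsf Q^0.$$

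It sends $[-1,\beta_1]\times\mathcal K$ into itself and is jointly continuous in $(x,s,\mathsf Q)$. It therefore has a fixed point for every $x\in[0,\alpha]$.

No fixed point has $s=-1$, because then $\kappa=0$ and the distance to $\mathcal Z$ is zero. None has $s=\beta_1$, because then the distance exceeds $\delta$. So at every fixed point the distance is exactly $\delta$.

Consider a fixed point with $x=0$. Its mean $\mu$ satisfies the equation in (B1). If $s\le0$, then $a=\int|\tanh u|\,d\mu$ obeys $a\le(ba)^3$. Property (b) forces $\mu=\delta_0$, which is at distance zero from $\mathcal Z$. Hence $s>0$.

By (B1) and Jensen's inequality, $\mathbb E\ell\le\ln2<1$. It follows that $\kappa=1$, since otherwise $\mathbb E\ell=1$. Thus $(s,\mu)$ is an RS solution at distance $\delta$ from $\mathcal Z$. By the definition of $\gamma$, either $\gamma>0$ or $\Delta>0$. Lemma 2 gives $\Delta\ge\varepsilon$.

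All fixed points with $x=0$ therefore satisfy the open conditions

$$s>0,\qquad\mathbb E\ell<1,\qquad\Delta>\varepsilon/2.$$

By compactness, so do all fixed points with sufficiently small $x$. These conditions force $\kappa=1$ and $\gamma=0$. So $\mathsf Q$ is a non-trivial fixed point of $\mathcal S_{s,x}$, and $(s,\bar{\mathsf Q})\in\mathcal O$ by (a). This proves (i).

For (ii), apply (i) with $x=0$ to neighbourhoods shrinking to the compact set $\Sigma_0$. Along a subsequence, $(\beta_n,\bar{\mathsf Q}_n)$ converges to some $(\beta_c,\mu_c)\in\Sigma_0$.

The pairs $(\beta_n,\bar{\mathsf Q}_n)$ are unstable by Theorem 1. Since $\lambda\le N\,\mathbb E\vartheta^2$, they cannot approach $(0,\delta_0)$, and hence $\beta_c>0$. Every limit point of $\mathsf Q_n$ is a fixed point of $\mathcal S_{\beta_c}$ with the stable mean $\mu_c$. It is trivial by Theorem 1, so $\Delta(\mathsf Q_n)\to0$. ∎

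## References

[1] R. Kikuchi, Phys. Rev. **81**, 988 (1951).

[2] J. S. Yedidia, W. T. Freeman and Y. Weiss, IEEE Trans. Inf. Theory **51**, 2282 (2005).

[3] M. Mézard and G. Parisi, Eur. Phys. J. B **20**, 217 (2001).

[4] T. Rizzo, A. Lage-Castellanos, R. Mulet and F. Ricci-Tersenghi, *Replica Cluster Variational Method*, arXiv:0906.2695.

[5] E. Domínguez, A. Lage-Castellanos, R. Mulet, F. Ricci-Tersenghi and T. Rizzo, arXiv:1110.1259.

[6] A. Lage-Castellanos, R. Mulet, F. Ricci-Tersenghi and T. Rizzo, arXiv:1204.0439.

[7] J. R. L. de Almeida and D. J. Thouless, J. Phys. A **11**, 983 (1978).

[8] D. J. Thouless, Phys. Rev. Lett. **56**, 1082 (1986).

[9] O. Rivoire, G. Biroli, O. C. Martin and M. Mézard, Eur. Phys. J. B **37**, 55 (2004).

[10] B. Efron and C. Stein, Ann. Statist. **9**, 586 (1981).

[11] S. Dharmadhikari and K. Joag-Dev, *Unimodality, Convexity, and Applications* (Academic Press, 1988).

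[12] C. M. Newman and D. L. Stein, Phys. Rev. B **46**, 973 (1992).

[13] A. Lage-Castellanos, R. Mulet, F. Ricci-Tersenghi and T. Rizzo, arXiv:1102.3305.

[14] H. Zhou, C. Wang, J.-Q. Xiao and Z. Bi, arXiv:1110.0881.

[15] G. Del Ferraro, C. Wang, H.-J. Zhou and E. Aurell, arXiv:1507.00574.

[16] Y. R. Pei, arXiv:2609.38220.

[17] D. J. Aldous and A. Bandyopadhyay, Ann. Appl. Probab. **15**, 1047 (2005).

[18] T. Mach, A. Sturm and J. M. Swart, Math. Phys. Anal. Geom. **21**, 30 (2018).

[19] J. Warren, *Dynamics and endogeny for recursive processes on trees*, arXiv:math/0506038.
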